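# THE NUMBER OF DUAL BOUNDS NEEDED TO LOCATE THE REAL ZEROS OF A RANDOM QUADRATIC SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian dual bound for the distance from a point to the zeros of a quadratic system gives a ball free of zeros. Ferrier proposed to locate the zeros by removing such balls. We determine how far this method can go for $n$ independent Kostlan quadratic forms in $n+1$ real variables. Fix $0<\varepsilon\le 1/4$. With probability tending to one, the least number of these balls which cover the unit vectors at distance at least $\varepsilon$ from the zeros is $\beta^{n+o(n)}$, where $\beta=1.7958\ldots$ is explicit. The lower bound allows centres chosen with full knowledge of the system. The upper bound is reached by a subdivision fixed in advance. With the exact distance, $2^{n/2+o(n)}$ balls would suffice.

**Résumé.** La borne duale de la distance aux zéros d'un système quadratique fournit des boules sans zéro. Nous considérons $n$ formes quadratiques de Kostlan indépendantes en $n+1$ variables réelles, et $0<\varepsilon\le1/4$ fixé. Avec une probabilité tendant vers un, le nombre minimal de ces boules recouvrant les vecteurs unitaires situés à distance au moins $\varepsilon$ des zéros vaut $\beta^{n+o(n)}$, où $\beta=1{,}7958\ldots$

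**AMS Subject Classification.** 90C22, 90C26, 65H10, 60D05.

*Keywords and phrases:* Distance, dual bound, exclusion algorithm, location of zeros, random quadratic systems, lower bound.

## 1. Introduction

An exclusion algorithm locates the zeros of a system by removing regions which are proved to contain none [10]. Any lower estimate of the distance to the zeros supplies such regions. For quadratic equations, Ferrier [11] studied the estimate given by Shor's Lagrangian duality [18]. He showed that it vanishes only at the zeros, computed it by semidefinite programming, and proposed it as an exclusion test. We ask how many of these tests are needed when their centres are placed in the best possible way.

We work with the standard random model. Let $N=n+1$ and

$$S=\{x\in\mathbb R^N \mid f_i(x)=x^TA_ix=0,\ 1\le i\le n\}.$$

The $A_i$ are independent standard Gaussian vectors in the space of real symmetric matrices, with scalar product $\langle A,X\rangle=\operatorname{tr}AX$. This is the Kostlan distribution, for which $\mathbb E f_i(x)f_i(y)=(x^Ty)^2$. The system has $2^n$ complex projective zeros. The set $S$ is a finite union of lines (or $\{0\}$), and the mean number of lines is $2^{n/2}$ [19].

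The dual bound at $u\in\mathbb R^N$ is

$$m(u)=\sup_{\lambda\in\mathbb R^n}\ \inf_{x\in\mathbb R^N}\Big\{\|x-u\|^2+\sum_{i=1}^n\lambda_if_i(x)\Big\}\le d(u,S)^2 ,$$

where $d$ is the Euclidean distance. We call the open ball with centre $u$ and radius $\sqrt{m(u)}$ an *exclusion ball*. By homogeneity, the search for zeros can be restricted to the unit sphere $\mathbb S^n$. To locate them within $\varepsilon$, one has to remove

$$\mathcal X_\varepsilon=\{y\in\mathbb S^n\mid d(y,S)\ge\varepsilon\}.$$

Let $\mathcal N(\varepsilon)$ be the least number of exclusion balls which cover $\mathcal X_\varepsilon$. It is finite, by compactness and [11, Prop. 2.8].

Let $\xi=0.1466\ldots$ be the only root in $(0,1)$ of

$$(1-\xi)^5=16\,\xi^2(1+\xi)^2, \tag{1.1}$$

and put

$$\beta=\left(\frac{1-\xi^2}{1-4\xi-\xi^2}\right)^{1/2}e^{\xi/(1+\xi)}=1.7958\ldots \tag{1.2}$$

**Theorem 1.1.** *For every fixed $0<\varepsilon\le1/4$, $\mathcal N(\varepsilon)^{1/n}$ converges to $\beta$ in probability as $n\to\infty$.*

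With balls of radius $d(u,S)$, the number $2^{n/2+o(n)}$ would suffice (Rem. 4.4). So the duality gap costs a factor of at least $1.26^n$, which no strategy for choosing the centres can recover.

The lower bound also holds for cells of other shapes. Consider the Shor relaxation of $S\cap\mathbb S^n$:

$$\mathcal R=\{z\in\mathbb R^N\mid \exists X\succeq zz^T,\ \operatorname{tr}X=1,\ \langle A_i,X\rangle=0,\ 1\le i\le n\}.$$

**Theorem 1.2.** *Let $0<\beta'<\beta$. With probability tending to one, every covering of $\mathcal X_{1/4}$ whose members are exclusion balls, or closed convex sets disjoint from $\mathcal R$, has at least $\beta'^n$ members.*

This applies, for instance, to every method which branches along arbitrary hyperplanes and discards a cell when it misses $\mathcal R$. In the other direction, adapting the centres to the system gains nothing in the exponent.

**Theorem 1.3.** *Let $\beta'>\beta$. For $n$ large enough and $0<\varepsilon\le1/4$, the subdivision algorithm of Section 4.2, whose cells do not depend on the system, evaluates on average at most $\beta'^n\ln(1/\varepsilon)$ dual bounds. Each evaluation yields at most two exclusion balls. With probability tending to one, these balls cover $\mathcal X_\varepsilon$.*

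Theorem 1.1 follows from these two statements and Markov's inequality.

Work after [11] has mostly concerned the equality $m(u)=d(u,S)^2$. It holds near regular points of a quadratic variety [5], and the region where it holds is described in [6]. Exactness for random problems with a fixed number of constraints is treated in [21]. Grid and subdivision methods based on Lipschitz estimates are analysed in [7, 8, 15], which give upper bounds on the cost for Kostlan systems. We know of no earlier determination of the exponential rate of exclusion with the dual bound, and of no earlier lower bound exponentially above the number of real zeros.

The two halves of the proof are independent. For the lower bound we take several points of one cell with nearly equal scalar products, and look at their barycentre. This device comes from Subag's work on spin glasses [20]. Ramsey's theorem is used to produce such configurations in [12]. The upper bound uses conic integral geometry [1, 14] and the method of [3, 13] for large deviations of a top eigenvalue.

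## 2. Dual problem

### 2.1. Definitions and notations

We write $f=(f_1,\dots,f_n)$ and $A_\lambda=\sum_i\lambda_iA_i$. Matrices carry the Frobenius norm. The extreme eigenvalues of a symmetric matrix $A$ are $\mu_{\min}(A)$ and $\mu_{\max}(A)$, and its positive part is $A_+$. The uniform probability on $\mathbb S^n$ is $\sigma$, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

**Definition 2.1.** For $u\in\mathbb S^n$ and $0<r\le1$, the *cap* of centre $u$ and radius $r$ is

$$K(u,r)=\{y\in\mathbb S^n\mid (u^Ty)^2\ge1-r^2\}.$$

It is *excluded* if $m(u)>r^2$.

Caps are the balls of the projective metric $\sin\angle(u,y)$. Under $\sigma$, the variable $1-(u^Ty)^2$ has law $\mathrm{Beta}(n/2,1/2)$, which stochastically dominates $\mathrm{Beta}(n/2,1)$. Hence $\sigma(K(u,r))\le r^n$. By rotation invariance and the mean number of lines in $S$, we get for $r<1$

$$\mathbb P\{d(u,S)\le r\}=\mathbb E\,\sigma\{y\mid d(y,S)\le r\}\le(\sqrt2\,r)^n. \tag{2.1}$$

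Let $G$ have the law of $A_1$ and let $M=\sqrt{2/N}\,G$. The density of $M$ is proportional to $e^{-N\|M\|^2/4}$. We use the following classical facts [2, 9].

- **(G1)** If $Z$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2L^2/2}$ for all real $s$.
- **(G2)** If $\varphi$ is $L$-Lipschitz, then $\operatorname{tr}\varphi(M)$ is a $\sqrt2L$-Lipschitz function of $G$.
- **(G3)** The mean spectral measure of $M$ tends to the semicircle law $\rho$ on $[-2,2]$, weakly and in the Wasserstein distance $W_1$. Moreover $\mathbb P\{\mu_{\max}(M)\ge2+s\}\le e^{-Ns^2/4}$ for $s\ge0$.

Facts (G2) and (G3) also hold for an $n\times n$ principal submatrix of $M$.

### 2.2. Properties of the exclusion balls

**Proposition 2.2.** *Let $u\in\mathbb S^n$ and $0<r<1$.*

(i) *If $K(u,r)$ is excluded, it is covered by two exclusion balls.*

(ii) *Otherwise there is $X\succeq0$ with $\operatorname{tr}X=1$, $u^TXu\ge1-r^2$ and $\langle A_i,X\rangle=0$ for all $i$.*

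*Proof.* (i) Put $v=u/\sqrt{1-r^2}$. As $m(tu)=t^2m(u)$, we have $m(\pm v)>r^2/(1-r^2)$. A unit vector $y$ with $\pm u^Ty\ge\sqrt{1-r^2}$ satisfies $\|y\mp v\|^2\le r^2/(1-r^2)$.

(ii) Suppose there is no such $X$. Then the maximum of $u^TXu$ under the constraints $X\succeq0$, $\operatorname{tr}X\le1$, $\langle A_i,X\rangle=0$ is less than $1-r^2$. The minimax theorem gives $\lambda$ and $0<s<1-r^2$ with $uu^T-A_\lambda\preceq sI$. For all $x$,

$$\|x-u\|^2+x^TA_{\lambda/s}x\ge\frac{(u^Tx)^2}{s}-2u^Tx+1\ge1-s .$$

So $m(u)>r^2$. □

For $\kappa>0$, let $\mathcal E_\kappa$ be the event

$$\mu_{\min}(A_\lambda)\le-\kappa\sqrt n\,\|\lambda\|\quad\text{for all }\lambda\in\mathbb R^n.$$

On this event the dual feasible set $\bar\Omega=\{\lambda\mid I+A_\lambda\succeq0\}$ of [11] lies in the ball $\|\lambda\|\le1/(\kappa\sqrt n)$.

**Proposition 2.3.** *If $\kappa<\sqrt2$, then $\mathbb P(\mathcal E_\kappa)\to1$.*

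*Proof.* Take $\kappa<\kappa'<\sqrt2$ and $\varphi(s)=(-s-\sqrt2\kappa')_+$, so that $\int\varphi\,d\rho>0$. For a fixed unit vector $\lambda$, the matrix $\sqrt{2/N}A_\lambda$ has the law of $M$. If $\mu_{\min}(A_\lambda)\ge-\kappa'\sqrt N$, then $\operatorname{tr}\varphi(\sqrt{2/N}A_\lambda)=0$. By (G1)–(G3), this has probability at most $e^{-cN^2}$ for some $c>0$.

Apply this to an $N^{-2}$-net of unit vectors $\lambda$, with $e^{O(N\ln N)}$ points. With probability tending to one, $\sum_i\|A_i\|^2\le N^4$. In that case, passing to the nearest point of the net changes $\mu_{\min}(A_\lambda)$ by at most $1$. □

**Definition 2.4.** A Borel set $E\subset\mathbb S^n$ is *$\kappa$-admissible* if every $z$ in its convex hull satisfies

$$\|f(z)\|\ge\kappa\sqrt n\,(1-\|z\|^2). \tag{2.2}$$

**Proposition 2.5.** *Assume $\mathcal E_\kappa$. If $B$ is an exclusion ball, or a closed convex set disjoint from $\mathcal R$, then $B\cap\mathbb S^n$ is $\kappa$-admissible.*

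*Proof.* Let $z=\sum_j\alpha_jy_j$ be a convex combination of points of $B\cap\mathbb S^n$.

Let $B$ be the exclusion ball with centre $u$. There is $\lambda$ for which the infimum of the Lagrangian exceeds every $\|y_j-u\|^2$. This infimum is finite, so $\lambda\in\bar\Omega$. Evaluating the Lagrangian at $z$ gives

$$\|z-u\|^2+\lambda^Tf(z)>\sum_j\alpha_j\|y_j-u\|^2=\|z-u\|^2+1-\|z\|^2 .$$

As $\|\lambda\|\le1/(\kappa\sqrt n)$, inequality (2.2) follows.

In the second case $z\in B$, so $z\notin\mathcal R$. The compact convex set $\{(\langle A_i,\Sigma\rangle)_i\mid\Sigma\succeq0,\ \operatorname{tr}\Sigma=1\}$ has support function $\mu_{\max}(A_\lambda)\ge\kappa\sqrt n\|\lambda\|$. It therefore contains the ball of radius $\kappa\sqrt n$ about $0$. If (2.2) failed, some $X=zz^T+(1-\|z\|^2)\Sigma$ would satisfy $\langle A_i,X\rangle=0$ for all $i$, and $z$ would belong to $\mathcal R$. □

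## 3. Lower bound

We build a measure for which $\mathcal X_{1/4}$ has mass close to $1$, while every admissible set has very small mass.

### 3.1. Weight function

Put

$$D(x)=x^3+7x^2-x+1,\qquad b=\frac{D(\xi)^2}{64\,\xi^3}=5.02\ldots$$

Evaluating both sides of (1.1) gives $0.146<\xi<0.147$, whence $4<b<6$ and $\sqrt2<\beta<2$. Define a random measure on $\mathbb S^n$ by

$$d\nu(y)=(1+b)^{n/2}\,e^{-b\|f(y)\|^2/2}\,d\sigma(y).$$

**Proposition 3.1.** *$\nu(\mathcal X_{1/4})$ tends to $1$ in probability.*

*Proof.* For a unit vector $y$, the vector $f(y)$ is standard Gaussian. So $\mathbb E\nu(\mathbb S^n)=1$. Let $\gamma=b/(1+b)$. The variables $f_i(y)$ and $f_i(y')$ have correlation $s^2$, where $s=y^Ty'$. Hence

$$\mathbb E\,\nu(\mathbb S^n)^2=\int_{-1}^1(1-\gamma^2s^4)^{-n/2}\;a_n(1-s^2)^{n/2-1}\,ds,$$

where $a_n(1-s^2)^{n/2-1}$ is a probability density and $a_n=O(\sqrt n)$.

For $|s|\le n^{-1/3}$, the first factor is $1+o(1)$. The remaining part of the integral tends to $0$, because

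$$\frac{1-s^2}{1-\gamma^2s^4}\le1-(1-\gamma^2)s^2 .$$

Thus $\nu(\mathbb S^n)\to1$ in probability. Finally, (2.1) gives

$$\mathbb E\,\nu(\mathbb S^n\setminus\mathcal X_{1/4})\le\big((1+b)/8\big)^{n/2}\to0 .\qquad\square$$

The value of $b$ is chosen for the next statement.

**Proposition 3.2.** *The maximum on $[0,1]$ of*

$$F(p)=\frac{(1+b)\,p}{1+bp(2-p)}\exp\Big(-\frac{2bp^2}{1+bp^2}\Big)$$

*is $\beta^{-2}$.*

*Proof.* Put $x=bp^2$ and $R=1+bp(2-p)=1-x+2\sqrt{bx}$. Then

$$\frac{pF'(p)}{F(p)}=\frac{1+x}{R}-\frac{4x}{(1+x)^2}.$$

This has the sign of $(1+x)^3-4xR=D(x)-8\sqrt b\,x^{3/2}$. It therefore has the sign of $\chi(x)-\chi(\xi)$, where $\chi(x)=D(x)x^{-3/2}$.

We have $2x^{5/2}\chi'(x)=3x^3+7x^2+x-3$. So $\chi$ decreases and then increases, and $\xi$ lies in the decreasing part. Hence $F$ increases up to $p_*=\sqrt{\xi/b}=8\xi^2/D(\xi)$, then decreases, and may increase again. Its maximum is at $p_*$ or at $1$.

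At $1$ we have $F(1)=e^{-2b/(1+b)}<e^{-8/5}<\beta^{-2}$. At $p_*$ we have $R=(1+\xi)^3/(4\xi)$, so

$$F(p_*)=\frac{D(\xi)^2+64\xi^3}{2(1+\xi)^3D(\xi)}\;e^{-2\xi/(1+\xi)}.$$

Expansion shows that

$$2(1+x)^3D(x)(1-4x-x^2)-(1-x^2)\big(D(x)^2+64x^3\big)=(1+x)^3\big[(1-x)^5-16x^2(1+x)^2\big].$$

The right side vanishes at $\xi$. Comparing with (1.2), we get $F(p_*)=\beta^{-2}$. □

### 3.2. Weight of an admissible set

**Theorem 3.3.** *For every $0<\beta'<\beta$ there is $0<\kappa<\sqrt2$ such that, with probability tending to one, all $\kappa$-admissible sets $E$ satisfy $\nu(E)\le\beta'^{-n}$.*

*Proof.* Fix $\beta'<\beta_1<\beta$. The number $\kappa$ and an integer $\ell\ge2$ will be chosen in Step 2, independently of $n$.

*Step 1: one configuration.* Let $y_1,\dots,y_\ell$ be unit vectors with Gram matrix $Q$. Put

$$z=\frac1\ell\sum_jy_j,\qquad p=1-\|z\|^2\in[0,1].$$

For $\tau\ge0$ define

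$$\Psi(Q,\tau)=(1+b)^{\ell/2}\,e^{-\tau\kappa^2p^2/2}\;\mathbb E\exp\Big(\frac\tau2f_1(z)^2-\frac b2\sum_jf_1(y_j)^2\Big).$$

The covariance matrix $\Gamma$ of $(f_1(z),f_1(y_1),\dots,f_1(y_\ell))$ is a polynomial function of $Q$ alone. Let $\Delta=\operatorname{diag}(-\tau,b,\dots,b)$. The expectation equals $\det(I+\Gamma^{1/2}\Delta\Gamma^{1/2})^{-1/2}$ if this matrix is positive definite, and $+\infty$ otherwise.

So $\Psi(Q)=\inf_{\tau\ge0}\Psi(Q,\tau)$ is upper semi-continuous and does not depend on $n$. It is at most $(1+b)^{\ell/2}$. Since the $f_i$ are independent, Chernoff's bound gives

$$(1+b)^{\ell n/2}\;\mathbb E\Big[e^{-\frac b2\sum_j\|f(y_j)\|^2}\,\mathbf 1\{z\text{ satisfies (2.2)}\}\Big]\le\Psi(Q)^n. \tag{3.1}$$

*Step 2: equal scalar products.* Suppose that all off-diagonal entries of $Q$ are equal. Their value is then $1-p'$, with $p'=\ell p/(\ell-1)$. The eigenvalues of $Q$ are $\ell(1-p)$ and $p'$, the latter with multiplicity $\ell-1$. Hence

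$$\det Q\le e\,\ell\,p^{\ell-1}.$$

We have $y_j^Tz=\|z\|^2$ for all $j$. So the variables $\eta_j=f_1(y_j)-f_1(z)$ are jointly independent of $f_1(z)$. Their covariance matrix is $C=\big(Q_{jk}^2-(1-p)^2\big)_{j,k}$. On the vector $(1,\dots,1)$ it has the eigenvalue

$$1+(\ell-1)(1-p')^2-\ell(1-p)^2=pp'.$$

On the orthogonal hyperplane it has the eigenvalue $p'(2-p')$. Integrating over $\eta$, we find

$$\mathbb E\Big[e^{-\frac b2\sum_jf_1(y_j)^2}\,\Big|\,f_1(z)\Big]=\det(I+bC)^{-1/2}\exp\Big(-\frac{b\ell\,f_1(z)^2}{2(1+bpp')}\Big).$$

The choice $\tau=b\ell/(1+bpp')$ therefore gives

$$\det Q\;\Psi(Q)^2\le e\,\ell\,(1+b)\left[\frac{(1+b)\,p}{1+bp'(2-p')}\exp\Big(-\frac{\kappa^2bp^2}{1+bpp'}\Big)\right]^{\ell-1}.$$

As $\ell\to\infty$ and $\kappa\to\sqrt2$, the bracket tends to $F(p)$ uniformly on $[0,1]$. By Proposition 3.2, we can fix $\ell$ and $\kappa<\sqrt2$ so that

$$\sqrt{\det Q}\;\Psi(Q)<\beta_1^{-\ell} \tag{3.2}$$

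for every $Q$ with equal off-diagonal entries.

The Gram matrices of $\ell$ unit vectors form a compact set, on which (3.2) is an open condition. Hence there is $\delta>0$ such that (3.2) holds whenever the off-diagonal entries of $Q$ lie in an interval of length $\delta$. Call such a configuration $(y_1,\dots,y_\ell)$ *balanced*.

*Step 3: first moment.* Let $\mathcal G$ be the random set of balanced configurations whose barycentre satisfies (2.2). Under $\sigma^{\otimes\ell}$, the off-diagonal entries of $Q$ have the density $c_{n,\ell}(\det Q)^{(n-\ell)/2}$, where $c_{n,\ell}=n^{O(1)}$ for fixed $\ell$ [16, Th. 5.1.3]. By Fubini's theorem, (3.1), (3.2) and the boundedness of $\Psi$,

$$\mathbb E\,\nu^{\otimes\ell}(\mathcal G)\le c_{n,\ell}\int_{\text{balanced}}\big(\sqrt{\det Q}\,\Psi(Q)\big)^{n-\ell}\,\Psi(Q)^\ell\,dQ\le n^{O(1)}\beta_1^{-\ell n}. \tag{3.3}$$

*Step 4: all admissible sets at once.* Cut $[-1,1]$ into finitely many intervals of length at most $\delta$. Colour a pair of unit vectors by the interval containing their scalar product. By Ramsey's theorem, there is $k=k(\ell,\delta)$ such that any $k$ unit vectors contain a balanced configuration.

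Let $E$ be $\kappa$-admissible. Every element of $E^k$ then has $\ell$ coordinates which form an element of $\mathcal G$. So

$$\nu(E)^k\le\binom k\ell\,\nu^{\otimes\ell}(\mathcal G)\,\nu(E)^{k-\ell},$$

and consequently $\nu(E)^\ell\le\binom k\ell\nu^{\otimes\ell}(\mathcal G)$. The right side does not depend on $E$. By (3.3) and Markov's inequality, it is at most $\beta'^{-\ell n}$ with probability tending to one. □

*Proof of Theorem 1.2.* Apply Theorem 3.3 with some $\beta''\in(\beta',\beta)$. By Propositions 2.3, 2.5 and 3.1, the following two facts hold with probability tending to one. Every set $B$ allowed in the covering has $\nu(B\cap\mathbb S^n)\le\beta''^{-n}$, and $\nu(\mathcal X_{1/4})\ge1/2$. A covering then has at least $\beta''^n/2\ge\beta'^n$ members. □

## 4. Upper bound

### 4.1. Probability that a cap is not excluded

By rotation invariance, $P_n(r)=\mathbb P\{m(u)\le r^2\}$ does not depend on $u\in\mathbb S^n$. We show that it satisfies the bound (2.1) with $\sqrt2$ replaced by $\beta+o(1)$. We begin with small radii.

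**Proposition 4.1.** *There is $r_1>0$ such that $P_n(r)\le(\beta r)^n$ for all $n\ge2$ and $0<r\le r_1$.*

*Proof.* Take for $u$ the first basis vector and write

$$A_i=\begin{pmatrix}g_i&T_i^T/\sqrt2\\ T_i/\sqrt2&A_i'\end{pmatrix}.$$

The vector $g$, the $n\times n$ matrix $T$ with rows $T_i^T$, and the $A_i'$ are independent and standard Gaussian. Let $H=\max_{\|x\|=1}\|(x^TA_i'x)_i\|$. The usual net argument and (G1) give $(\mathbb EH^n)^{2/n}\le cn$, with an absolute constant $c$.

Put $\tau=r/\sqrt{1-r^2}$ and suppose $m(u)\le r^2$. Rescale the matrix of Proposition 2.2(ii) to the form $\begin{pmatrix}1&z^T\\ z&Y\end{pmatrix}$. Then $\|z\|^2\le\operatorname{tr}Y\le\tau^2$ and

$$-g=\sqrt2\,Tz+(\langle A_i',Y\rangle)_i .$$

The last vector has norm at most $\tau^2H$. So $g$ lies in the image, under the matrix $[\,T,\ \sqrt{\tau n}\,I\,]$, of the ball of $\mathbb R^{2n}$ with squared radius $2\tau^2+\tau^3H^2/n$. Bounding the density of $g$ by $(2\pi)^{-n/2}$ on this ellipsoid, we get

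$$P_n(r)\le(2\pi)^{-n/2}\omega_n(\sqrt2\tau)^n\;\mathbb E\Big(1+\frac{\tau H^2}{2n}\Big)^{n/2}\;\mathbb E\det(TT^T+\tau nI)^{1/2}.$$

By Minkowski's inequality, the first expectation is at most $(1+c\tau)^{n/2}$. Expansion in principal minors gives

$$\mathbb E\det(TT^T+\tau nI)=\sum_{k=0}^n\binom nk(\tau n)^k\frac{n!}{k!}\le n!\sum_{k\ge0}\frac{(\tau n^2)^k}{k!^2}\le n!\,e^{2n\sqrt\tau}.$$

The duplication formula for the gamma function shows that $(2\pi)^{-n/2}\omega_n\sqrt{n!}\le1$. Hence

$$P_n(r)^{1/n}\le\sqrt2\,\tau\,(1+c\tau)^{1/2}e^{\sqrt\tau}.$$

The right side is equivalent to $\sqrt2\,r$ as $r\to0$, and $\sqrt2<\beta$. □

For larger radii we need the potential $U(y)=\int\ln|y-s|\,d\rho(s)$. It is even and satisfies

$$U(y)=\frac{y^2}4-\frac12\quad(|y|\le2),\qquad U\Big(\zeta+\frac1\zeta\Big)=\ln\zeta+\frac1{2\zeta^2}\quad(\zeta\ge1).$$

**Proposition 4.2.** *Let $0<r<1$, $\theta=2/(1-r^2)$ and $0<t<1$. Put*

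$$\psi(y)=\frac t2(y-2)_+^2-\frac12(y-\theta)^2+U(y)-\ln\theta .$$

*Then*

$$\limsup_{n\to\infty}\frac2n\ln P_n(r)\le\ln(1-t)+\max_{y\in\mathbb R}\psi(y).$$

*Proof.* *Step 1: reduction to one matrix.* Let $\mathcal C=\{X\succeq0\mid\theta\,u^TXu\ge2\operatorname{tr}X\}$. The space $L=\{X\mid\langle A_i,X\rangle=0\text{ for all }i\}$ is a uniform random subspace of codimension $n$. By Proposition 2.2(ii), $P_n(r)\le\mathbb P\{L\cap\mathcal C\ne\{0\}\}$.

Let $V$ be the random integer whose law is given by the intrinsic volumes of $\mathcal C$, and let $\Pi$ be the projection onto $\mathcal C$. For a closed convex cone which is not a subspace, the Crofton formula [1, Sect. 5] and the Steiner formula [14, Prop. 4.6] state that

$$\mathbb P\{L\cap\mathcal C\ne\{0\}\}=2\,\mathbb P\{V\in\{n+1,n+3,\dots\}\},\qquad \mathbb E(1-t)^{-V/2}=\mathbb Ee^{t\|\Pi G\|^2/2}.$$

For $X\in\mathcal C$ we have $\langle M,X\rangle\le\langle M+\theta uu^T-2I,X\rangle$. It follows that $\|\Pi M\|\le\|(M+\theta uu^T-2I)_+\|$. By Markov's inequality,

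$$P_n(r)\le2(1-t)^{N/2}\,\mathcal I,\qquad \mathcal I=\mathbb E\exp\Big(\frac{tN}4\|(M+\theta uu^T-2I)_+\|^2\Big). \tag{4.1}$$

*Step 2: the top eigenvalue.* A translation of the Gaussian density gives

$$\mathcal I=e^{-N\theta^2/4}\;\mathbb E\exp\Big(\frac{tN}4\|(M-2I)_+\|^2+\frac{N\theta}2u^TMu\Big).$$

Let $y>\mu_1>\dots>\mu_n$ be the eigenvalues of $M$. Given these, the coordinates $(x_0,\dots,x_n)$ of $u$ in an eigenbasis are, up to signs, uniform on the sphere. Moreover $u^TMu=y-\sum_{i\ge1}(y-\mu_i)x_i^2$.

The function $\exp\big(-\frac{N\theta}2\sum_{i\ge1}(y-\mu_i)x_i^2\big)$ is non-increasing along rays. Its mean on the sphere is thus at most its mean on the ball. Enlarging the ball to $[-1,1]\times\mathbb R^n$, we bound this mean by

$$\frac2{\omega_N}\Big(\frac{2\pi}{N\theta}\Big)^{n/2}\prod_i(y-\mu_i)^{-1/2}=e^{o(N)}(e\theta)^{-N/2}\prod_i(y-\mu_i)^{-1/2}.$$

Let $M'$ be an $n\times n$ principal submatrix of $M$. By the joint eigenvalue density [2, Sect. 2.5], the law of $(y,\mu)$ has density

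$$c_N\,e^{-Ny^2/4}\prod_i(y-\mu_i)\,\mathbf 1\{y>\mu_1\},\qquad c_N=\frac{(N/2)^{N/2}}{\sqrt2\,\Gamma(N/2)}=e^{N/2+o(N)},$$

with respect to the product of $dy$ and the law of the spectrum of $M'$. With $Z=\sqrt{N/2}\,\|(M'-2I)_+\|$, we obtain

$$\mathcal I\le e^{o(N)}\theta^{-N/2}\int_{\mathbb R}e^{\frac N4[t(y-2)_+^2-(y-\theta)^2]}\;\mathbb E\Big[|\det(yI-M')|^{1/2}e^{tZ^2/2}\Big]dy. \tag{4.2}$$

*Step 3: the other eigenvalues.* Choose conjugate exponents $q,q'\in(1,\infty)$ with $t'=qt<1$. We apply Hölder's inequality to the expectation in (4.2).

Let $k$ be the number of eigenvalues of $M'$ above $2$. Then $Z^2\le\frac N2k\,(\mu_{\max}(M')-2)_+^2$. By (G3), $\mathbb Ek^2=o(N^2)$ and $\mathbb E(\mu_{\max}(M')-2)_+^4=O(N^{-2})$. So $\mathbb EZ^2=o(N)$. Also $Z$ is a $1$-Lipschitz function of $G$. With $g$ an independent standard normal variable, (G1) gives

$$\mathbb Ee^{t'Z^2/2}=\mathbb Ee^{\sqrt{t'}gZ}\le\mathbb Ee^{\sqrt{t'}g\,\mathbb EZ+t'g^2/2}=\frac1{\sqrt{1-t'}}\exp\frac{t'(\mathbb EZ)^2}{2(1-t')}=e^{o(N)}.$$

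Next fix $\delta>0$ and let $\varphi_y(s)=\frac12\ln((y-s)^2+\delta^2)$. These functions are $1/(2\delta)$-Lipschitz. As the density of $\rho$ is at most $1/\pi$, we have $\int\varphi_y\,d\rho\le U(y)+\delta$. Since $|\det(yI-M')|\le e^{\operatorname{tr}\varphi_y(M')}$ and $U$ is bounded below, (G1)–(G3) give

$$\big(\mathbb E|\det(yI-M')|^{q'/2}\big)^{1/q'}\le e^{\frac N2(U(y)+\delta)+o(N)},$$

uniformly in $y$. Hence

$$\mathcal I\le e^{N\delta/2+o(N)}\int e^{N\psi/2}\,dy\le e^{\frac N2(\max\psi+\delta)+o(N)},$$

because $e^\psi$ is integrable. Insert this in (4.1) and let $\delta\to0$. □

**Theorem 4.3.** *Let $\beta'>\beta$. For $n$ large enough, $P_n(r)\le(\beta'r)^n$ for all $0<r\le1$.*

*Proof.* For $\zeta>1$ let $w=\zeta+1/\zeta-2=(\zeta-1)^2/\zeta$. Let $\zeta_0=3.09\ldots$ be the point where $w=\sqrt2$. For $\zeta\ge\zeta_0$ put

$$t=1-\frac2{w^2},\qquad\theta=\zeta-tw=2-\frac1\zeta+\frac2w,\qquad r^2=1-\frac2\theta. \tag{4.3}$$

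We have $d\theta/d\zeta=\zeta^{-2}-2(\zeta+1)(\zeta-1)^{-3}<0$. So $r$ decreases from $r_0=(1-2/\zeta_0)^{1/2}$ to $0$ as $\zeta$ goes from $\zeta_0$ to $\infty$.

For $\zeta>\zeta_0$ we apply Proposition 4.2 with these values. For $y\le2$ we have $\psi'(y)\ge\theta-1>0$. For $y=z+1/z$ with $z>1$, we have $\psi'(y)=t(z+1/z-2)-z+\theta$. This decreases in $z$ and vanishes at $z=\zeta$. So $\psi$ is maximal at $\zeta+1/\zeta$, and

$$\limsup\frac2n\ln\frac{P_n(r)}{r^n}\le\Phi:=\frac{tw^2}2-\frac{(\zeta-\theta)^2}2-1+\frac\theta\zeta+\ln\frac{(1-t)\zeta}{\theta-2}.$$

Regard $\Phi$ as a function of $(t,\zeta,\theta)$, with $w=w(\zeta)$. Its partial derivatives in $t$ and $\zeta$ are $w^2/2-1/(1-t)$ and $(tw-\zeta+\theta)(1-\zeta^{-2})$. Both vanish along (4.3). Along this curve we therefore have

$$\frac{d\Phi}{d\zeta}=\frac{d\theta}{d\zeta}\Big(\zeta-\theta+\frac1\zeta-\frac1{\theta-2}\Big)=\frac{d\theta}{d\zeta}\cdot\frac{2\,\big[(\zeta-1)^5-2\zeta^2(2\zeta-1)\big]}{(\theta-2)\,\zeta^2(\zeta-1)^4}.$$

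With $\zeta=(1+x)/(2x)$, the square bracket equals $[(1-x)^5-16x^2(1+x)^2]/(2x)^5$. So $\Phi$ is maximal at $\zeta=(1+\xi)/(2\xi)=3.909\ldots$, where the bracket vanishes. At this point

$$\theta-1=\frac{(\zeta-1)^5+2\zeta^2(\zeta-1)^2}{\zeta(\zeta-1)^4}=\frac{2\zeta}{w^2}=\frac{\zeta(\zeta-1)}{2\zeta-1}=\frac{1-\xi^2}{4\xi}.$$

Substituting (4.3) and then these relations, we find

$$\max\Phi=\frac\theta\zeta-\frac2{w^2}+\ln\frac{2\zeta}{w^2(\theta-2)}=\frac1\zeta+\ln\frac{\theta-1}{\theta-2}=2\ln\beta .$$

Thus $\limsup P_n(r)^{1/n}\le\beta r$ for every fixed $r<r_0$. At $\zeta_0$ we have $\Phi=-2\ln r_0$, so $\beta r_0\ge1$ and the bound is trivial for $r\ge r_0$. As $P_n$ is non-decreasing, a fine enough finite grid gives $P_n(r)\le(\beta'r)^n$ on all of $[r_1,1]$ for large $n$. Proposition 4.1 covers $r\le r_1$. □

### 4.2. Subdivision algorithm

We use two covering theorems, valid for large $n$.

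- For $R\ge1$, a ball of radius $R$ in $\mathbb R^N$ can be covered by $N^4R^N$ unit balls [17].
- For $0<r\le1$, $\mathbb S^n$ can be covered by $N^3r^{-n}$ caps of radius $r$ [4].

One half of $K(u,r)$ lies in the closed ball with centre $\sqrt{1-r^2}\,u$ and radius $r$. A ball of radius $r'<1$ meets $\mathbb S^n$ inside a cap of radius $r'$. So every cap of radius $r$ is covered by at most $W=N^4e^{N/\sqrt n}$ caps of radius $re^{-1/\sqrt n}$. Fix such a covering for each cap and call it the *subdivision* of that cap.

For each $j\ge1$, fix a covering of $\mathbb S^n$ by at most $N^42^{jn}$ caps of radius $(1-1/n)2^{-j}$. Let $\mathcal U_j$ be the family of concentric caps of radius $2^{-j}$. By the triangle inequality, every cap of radius at most $2^{-j}/n$ lies in a member of $\mathcal U_j$. None of these choices depends on $f$.

Put $k=\lceil\sqrt n\ln(2n)\rceil$ and $J=3n+\lceil\log_2(1/\varepsilon)\rceil$. To *test* a list of caps is to evaluate $m$ at their centres and delete the excluded ones. Start with one cap of radius $1$, which is the whole sphere. For $j=1,\dots,J$:

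1. Repeat $k$ times: replace each cap of the list by its subdivision, and test the list.
2. The radius is now at most $2^{-j}/n$. Replace each cap by a member of $\mathcal U_j$ containing it, remove repetitions, and test the list.

*Proof of Theorem 1.3.* Take $\beta<\beta''<\beta'$. In round $j$, after $i\le k$ subdivisions, the radius is $r=2^{1-j}e^{-i/\sqrt n}$. The list is part of a deterministic family of at most

$$N^42^{(j-1)n}W^i\le e^{O(\sqrt n\ln^2n)}\,r^{-n}$$

caps. The same bound holds at step 2, with $r=2^{-j}$. By Theorem 4.3, the mean length of the list after any test is at most $e^{o(n)}\beta''^n$. The next test has at most $W=e^{o(n)}$ times as many caps, and there are $J(k+1)$ tests. This proves the bound on the mean number of evaluations.

Every point of $\mathbb S^n$ lies in an excluded cap or in a cap of the final list. By Proposition 2.2(i), it remains to show that the final list misses $\mathcal X_\varepsilon$.

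Multiply $f$ by a constant so that $\sum_i\|A_i\|^2=1$. This changes neither $S$ nor $m$. Let $s(u)$ be the least singular value of the derivative $Df(u)$ restricted to $u^\perp$. The tail bound for the real condition number [8, Th. 1.2], taken at the value $2^n$, states that

$$\|f(u)\|^2+\tfrac12s(u)^2\ge4^{-n}\quad\text{for all }u\in\mathbb S^n \tag{4.4}$$

with probability at least $1-n^{O(1)}2^{-n/2}$.

Assume (4.4), and let $K(u,r)$ be in the final list, so that $r\le8^{-n}\varepsilon$. The matrix $X$ of Proposition 2.2(ii) satisfies $\|X-uu^T\|^2\le2r^2$. Hence $\|f(u)\|\le\sqrt2\,r$, and then $s(u)\ge2^{-n}$. As $\|f(v)\|\le\|v\|^2$, for large $n$ the map

$$v\longmapsto-\big(Df(u)|_{u^\perp}\big)^{-1}\big(f(u)+f(v)\big)$$

sends the ball $\|v\|\le2^{n+2}r$ of $u^\perp$ into itself. By Brouwer's theorem it has a fixed point $v$, for which

$$f(u+v)=f(u)+Df(u)v+f(v)=0 .$$

So $d(u,S)\le2^{n+2}r$. Since $S$ is a symmetric cone, every point of $K(u,r)$ is within $(2^{n+2}+1)r<\varepsilon$ of $S$. □

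**Remark 4.4.** Run the same algorithm with the test $d(u,S)>r$, and use (2.1) in place of Theorem 4.3. For fixed $\varepsilon$, with probability tending to one, it covers $\mathcal X_\varepsilon$ by $2^{n/2+o(n)}$ balls free of zeros.

## 5. Conclusion

For square Kostlan systems of quadrics, exclusion with the dual bound has the exact rate $\beta=1.7958\ldots$ This lies strictly between the rate $\sqrt2$ of the number of real zeros and the rate $2$ of the number of complex zeros. Neither the choice of centres nor the use of other convex cells tested against $\mathcal R$ can lower it.

Our upper bound counts evaluations of the dual bound, and not the cost of constructing the fixed coverings. Our lower bound uses only inequality (2.2). A faster exclusion method must therefore remove cells that violate this inequality. Quadratic descriptions with additional variables, and branching conditions imposed on the matrix $X$ rather than on $z$, are not covered by Theorem 1.2.
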